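# A SHORT PROOF OF THE CONSISTENCY, AND A CORRECTED LIMIT THEOREM, FOR APPROXIMATE LEAST SQUARES ESTIMATORS OF A CHIRP SIGNAL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Grover, Kundu and Mitra [2018] state that the periodogram-type estimators of the parameters of a real chirp signal are strongly consistent and have the same limiting distribution as the least squares estimators. These statements are not true as printed. We prove corrected versions by short elementary arguments. The frequency and frequency rate estimators are strongly consistent, up to an unavoidable aliasing, outside a finite nonempty set of parameters. Outside that set we also find the exact limit of the amplitude estimators. The proof never differentiates the periodogram, and it needs only a finite variance. A single normal equation then shows that the two estimators differ, to first order, by an explicit deterministic vector. Apart from countably many parameter points, they have the same limiting distribution if and only if the frequency rate is a rational multiple of $\pi$. A plug-in correction restores the equivalence for almost every frequency rate.

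**Key Words and Phrases:** Chirp signal, periodogram, strong consistency, asymptotic bias, quadratic exponential sums.

## 1 Introduction

The subject of this paper is the chirp signal model

$$y(t)=\sum_{k=1}^p\big\{A_k^0\cos(\alpha_k^0t+\beta_k^0t^2)+B_k^0\sin(\alpha_k^0t+\beta_k^0t^2)\big\}+X(t),\qquad t=1,\dots,n,\tag{1}$$

which is used in radar, sonar and speech analysis. The amplitudes $A_k^0,B_k^0$, the frequencies $\alpha_k^0$ and the frequency rates $\beta_k^0$ are unknown, and $\{X(t)\}$ is a stationary noise.

The asymptotic theory of the least squares estimators (LSEs) is due to Nandi and Kundu [2004] for independent errors and to Kundu and Nandi [2008] for linear processes. Lahiri et al. [2015] put the limiting covariance in closed form with the help of Vinogradov's estimates for exponential sums.

For a sinusoid, the maximiser of the periodogram is asymptotically as good as the LSE; see Walker [1971] and Hannan [1973]. Grover, Kundu and Mitra [2018], referred to below as GKM, carried this idea over to chirps. Their approximate least squares estimators (ALSEs) maximise

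$$I(\alpha,\beta)=\frac2n\Big|\sum_{t=1}^ny(t)e^{-i(\alpha t+\beta t^2)}\Big|^2 .\tag{2}$$

Their main result, Theorems 1–3 of that paper, says that for $p=1$ the ALSEs are strongly consistent and have the limiting distribution of the LSEs.

Two features of quadratic phases make it impossible to prove this result exactly as stated.

* The function $I$ has peaks of order $n$ far from the true parameter, and one of them is exactly as high as the main peak. The consistency proof in GKM does not account for these peaks.
* The sum $\sum_{t\le n}e^{i(\alpha t+\beta t^2)}$ is never $o(\sqrt n)$ when $\beta/\pi$ is irrational. For $\alpha=0$ this is a theorem of Hardy and Littlewood [1914]; see the summary in Fayad [2005]. Lemma 5 of GKM, on which their equivalence theorem rests, asserts the bound $o(\sqrt n)$ at all but countably many points. Its proof applies the Cauchy–Schwarz inequality without absolute values.

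We prove the corrected result from first principles, and the argument is simpler than that of GKM in two ways. First, the height of the peak alone gives the consistency of the non-linear parameters, their rates and the limit of the amplitudes. This replaces their separate consistency criterion, the gradient and Hessian of $I$, and the appeal to Vinogradov's estimates. The same argument covers the LSEs and the multiple component model. Second, the ALSE is itself a least squares estimator, for a complex chirp. Its normal equation differs from that of the LSE in one term, so the entrywise comparison of two $4\times4$ Hessians is not needed. The proofs use only textbook results without proof.

Several ingredients are classical. Reading a rate from the height of a peak is the strategy of Walker [1971] for sinusoids. The differencing arguments go back to Weyl [1916] and van der Corput. Lemma 1 and the outline of its proof are due to Kundu and Nandi [2008]. Lemmas 2 and 3 are weak forms of standard inverse theorems for Weyl sums; compare Green and Tao [2012]. Aliasing of polynomial phases is described by Ängeby [2000] and by McKilliam and Clarkson [2009]. We do not know of an earlier correction of the theorems of GKM.

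Section 2 states the results for one component and Section 3 those for several. Section 4 compares the theory with the simulations reported in GKM, and Section 5 concludes. The appendices contain the proofs.

## 2 Main Results for the One Component Chirp Model

For $\theta=(A,B,\alpha,\beta)$, put

$$c=A-iB,\qquad \xi=(\alpha,\beta),\qquad z_\xi(t)=e^{i(\alpha t+\beta t^2)},\qquad z_0=z_{\xi^0}.$$

The one component model is then

$$y(t)=\operatorname{Re}\{c^0z_0(t)\}+X(t),\qquad c^0\neq0,\quad \xi^0\in(0,\pi)^2 .$$

**Assumption 1.** $X(t)=\sum_{j\in\mathbb Z}a(j)e(t-j)$, where the $a(j)$ are real, $\sum|a(j)|<\infty$, and the $e(t)$ are i.i.d. with mean zero and variance $\sigma^2<\infty$.

Write $\langle w\rangle=n^{-1}\sum_{t=1}^nw(t)$, and let

$$m_n(\xi)=\langle z_\xi\rangle,\qquad Y(\xi)=2\langle y\bar z_\xi\rangle ,$$

so that $I=n|Y|^2/2$. The ALSE $\tilde\theta$ consists of a maximiser $\tilde\xi$ of $|Y|$ over $[0,\pi]^2$ together with $\tilde c=Y(\tilde\xi)$. The LSE $\hat\theta$ minimises $\langle(y-\operatorname{Re}cz_\xi)^2\rangle$ over $[-M,M]^2\times[0,\pi]^2$, where $M>\max(|A^0|,|B^0|)$ is fixed. As in GKM, the amplitudes are bounded only for the LSE.

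Since $t+t^2$ is even, the *mirror point* $\xi'=(\pi-\alpha,\pi-\beta)$ satisfies $z_{\xi'}=\bar z_\xi$. Hence $(c,\xi)$ and $(\bar c,\xi')$ give the same signal, and no estimator can distinguish them. Both the ALSE and the LSE therefore come in mirror pairs. **All statements refer to the member of the pair whose $\xi$ is nearer to $\xi^0$.** If $\beta^0<\pi/2$, it is enough to restrict the search to $\beta\le\pi/2$.

Call $\xi$ a *rational point* if $\xi\in\pi\mathbb Q^2$. The limit

$$G=\lim_{n\to\infty}m_n(2\xi^0)$$

always exists. If $\xi^0$ is rational, then $z_0$ is periodic and $G$ is a normalised Gauss sum. Otherwise $G=0$, by Lemma 2 of Appendix A.

**Theorem 1.** *There is a finite set $F$ of rational points, which does not depend on the amplitudes or the noise, with the following property. If Assumption 1 holds and $\xi^0\notin F$, then almost surely*

$$n(\tilde\alpha-\alpha^0)\to0\qquad\text{and}\qquad n^2(\tilde\beta-\beta^0)\to0 .$$

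*Proof.* See Appendix A.

**Theorem 2.** *Under the same conditions, $\tilde A-i\tilde B\to c^0+\overline{c^0G}$ almost surely. Thus $(\tilde A,\tilde B)$ is strongly consistent if and only if $G=0$. In particular, it is strongly consistent whenever $\xi^0$ is not a rational point.*

*Proof.* See Appendix A.

Both kinds of exception occur. If $\theta^0=(1,\sqrt3,\pi/3,\pi/3)$, the signal is identically $1$. Lemma 1 then gives $|m_n(\tilde\xi)|\to1$, and by Lemma 3 the estimator $\tilde\xi$ approaches the corners of the square. So $F$ cannot be empty. Next, let $\ell$ be an odd prime and $\xi^0=(2\pi j/\ell,2\pi k/\ell)$ with integers $0<j,k<\ell/2$. Then $|G|=\ell^{-1/2}$, so the amplitude estimators are inconsistent on a dense countable set.

We turn to the limiting distribution. Let $\mathbf D=\operatorname{diag}(n^{-1/2},n^{-1/2},n^{-3/2},n^{-5/2})$, and define

$$v(x)=(1,\,-i,\,icx,\,icx^2),\qquad \Gamma=\operatorname{Re}\int_0^1\overline{v(x)}^{\,T}v(x)\,dx,\qquad\Sigma=\Gamma^{-1}.$$

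The matrix $\Gamma$ is positive definite for $c\ne0$, because the entries of $v$ are linearly independent over $\mathbb R$. Put

$$\mathbf b_n(\theta)=\frac1{\sqrt n}\operatorname{Re}\sum_{t=1}^nc\,z_\xi(t)^2\,v(t/n)\,\Sigma,\qquad \mathbf Z_n=\frac2{\sqrt n}\operatorname{Re}\sum_{t=1}^nX(t)z_0(t)\,v(t/n)\,\Sigma .$$

In $\mathbf b_n(\theta)$, the quantities $v$ and $\Sigma$ are evaluated at $\theta$. Everywhere else they are evaluated at $\theta^0$, and we write $\mathbf b_n=\mathbf b_n(\theta^0)$. Finally, let $\gamma$ be the autocovariance function of $X$, and let

$$\kappa=\sum_{h\in\mathbb Z:\ h\beta^0\in\pi\mathbb Z}\gamma(h)z_0(h).$$

This number is real, since the terms for $h$ and $-h$ are conjugate. For irrational $\beta^0/\pi$ it equals $\sigma^2\sum a(j)^2$, the constant found by Lahiri et al. [2015].

**Theorem 3.** *Let Assumption 1 hold, and suppose that $\xi^0$ is not a rational point.*

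*(a) $\mathbf Z_n\xrightarrow{d}N_4(0,2\kappa\Sigma)$, and almost surely*

$$(\hat\theta-\theta^0)\mathbf D^{-1}=\mathbf Z_n+o(|\mathbf Z_n|),\qquad(\tilde\theta-\theta^0)\mathbf D^{-1}=\mathbf Z_n+\mathbf b_n+o(|\mathbf Z_n+\mathbf b_n|).$$

*(b) The normalised ALSE converges to the same distribution as the normalised LSE if and only if $\beta^0/\pi$ is rational.*

*(c) For almost every $\beta^0$ and every $\alpha^0$, the corrected estimator $\theta^*=\tilde\theta-\mathbf b_n(\tilde\theta)\mathbf D$ satisfies $(\theta^*-\hat\theta)\mathbf D^{-1}\to0$ in probability.*

*Proof.* See Appendix B.

We add a consequence that is not used later. Theorem 0.1 of Fedotov and Klopp [2012], with $g\equiv1$, says that $\limsup\sqrt n\,|m_n(\xi)|=\infty$ for almost every $\xi$. By (14) below, $\mathbf b_n$ is then unbounded for almost every $\xi^0$. For these parameters $(\tilde\theta-\theta^0)\mathbf D^{-1}$ is not even bounded in probability.

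## 3 Main Results for the Multiple Component Chirp Model

For model (1), GKM estimate the components one at a time. At step $k$, the one component ALSE $\tilde\theta_k$ is computed from the current data, and the fitted chirp is subtracted. The mirror convention at step $k\le p$ refers to $\xi_k^0$.

**Assumption 2.** Each $\xi_k^0$ lies in $(0,\pi)^2$. No sum $\xi_j^0+\xi_k^0$ is a rational point, and no difference $\xi_j^0-\xi_k^0$ with $j\ne k$ is a rational point.

**Assumption 3.** $|c_1^0|>\dots>|c_p^0|>0$.

GKM ask only that the $\xi_k^0$ be distinct. That is not enough, since two components at mirror points merge into one.

**Theorem 4.** *Under Assumptions 1–3, almost surely $\tilde\theta_k\to\theta_k^0$ for $k\le p$, with the rates of Theorem 1, and $(\tilde A_k,\tilde B_k)\to(0,0)$ for each $k>p$.*

*Proof.* See Appendix C.

This corresponds to Theorems 4–6 of GKM. The proof of their Theorem 7 compares the ALSEs with the sequential LSEs, whose first step $\hat\theta_1$ is the one component LSE computed from $y$. That equivalence fails already at the first step.

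**Theorem 5.** *Under Assumptions 1–3, for almost every $(\beta_1^0,\dots,\beta_p^0)$,*

$$(\tilde\theta_1-\hat\theta_1)\mathbf D^{-1}=\mathbf b_n(\theta_1^0)+o_p(1),$$

*and $(\tilde\theta_1-\theta_1^0)\mathbf D^{-1}$ and $(\hat\theta_1-\theta_1^0)\mathbf D^{-1}$ do not converge to a common distribution.*

*Proof.* See Appendix D.

## 4 Numerical Evidence

We have run no new simulations, but the bias is visible in Tables 1–3 of GKM, where $\theta^0=(2.93,1.91,2.5,0.1)$. The table below multiplies their reported biases for the frequency by $n^{3/2}$. In each cell the first number is for the ALSE and the number in brackets is for the LSE.

| | $n=250$ | $n=500$ | $n=1000$ |
|---|---|---|---|
| $\sigma^2=0.1$ | −12.9 (0.02) | −7.6 (−0.13) | 5.9 (0.03) |
| $\sigma^2=0.5$ | −12.6 (0.18) | −7.2 (0.12) | 5.9 (0.06) |
| $\sigma^2=1$ | −12.8 (−0.03) | −7.6 (−0.18) | 5.9 (0.10) |

The normalised bias of the ALSE is large, changes sign with $n$, and hardly depends on $\sigma^2$. This is the behaviour expected from a deterministic term such as $\mathbf b_n$. The table is only an illustration and plays no part in the proofs.

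## 5 Conclusion

The strong consistency of the ALSEs follows from three elementary lemmas, once the mirror symmetry and some rational exceptions are allowed for. The equivalence with the LSEs fails for every irrational $\beta^0/\pi$, because the conjugate half of a real chirp is not negligible on the scale of the noise. Its effect is explicit and can be subtracted for almost every $\beta^0$. We have not determined the smallest possible set $F$, nor the limiting distributions at the countably many rational points.

## Appendix A

Let $\|x\|$ denote the distance from $x$ to $2\pi\mathbb Z$. We use three elementary inequalities:

$$\Big|\sum_{t=1}^ne^{ixt}\Big|\le\min\Big(n,\frac{\pi}{\|x\|}\Big),\tag{3}$$

$$\Big|\sum_{t=1}^nw(t)\Big|^2\le\sum_{|h|<n}\Big|\sum_tw(t+h)\overline{w(t)}\Big|,\tag{4}$$

$$|\langle w(t)g(t/n)\rangle|\le(\sup|g|+\sup|g'|)\cdot\frac1n\max_{k\le n}\Big|\sum_{t=1}^kw(t)\Big|,\qquad g\in C^1[0,1].\tag{5}$$

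They follow by summing a geometric series, expanding the square, and summing by parts, respectively. In (4), $t$ runs over the values for which all indices lie in $[1,n]$. The last factor in (5) tends to zero for any fixed sequence $w$ with $\langle w\rangle\to0$.

Theorems 1 and 2 rest on three lemmas. They say that the noise is uniformly negligible, that $m_n$ is small away from rational points, and that $|m_n|$ is close to $1$ only very near $\pi\mathbb Z^2$.

**Lemma 1.** *Under Assumption 1, $M_n=\sup_\xi|\langle Xz_\xi\rangle|\to0$ almost surely.*

*Proof.* Let $U_h=\sup_\omega|\sum_te(t)e(t+h)e^{i\omega t}|$. Two applications of (4) give

$$\sup_\xi\Big|\sum_{t=1}^ne(t)z_\xi(t)\Big|^2\le\sum_{|h|<n}U_h,\qquad U_h^2\le\sum_{|k|<n}\Big|\sum_te(t)e(t+h)e(t+k)e(t+h+k)\Big| .$$

Let $h\ne0$. If $k\notin\{0,\pm h\}$, the four indices are distinct and the products for different $t$ are orthogonal. The inner sum then has expected modulus at most $\sigma^4\sqrt n$. For the other three values of $k$, no index occurs more than twice, so the expected modulus is at most $\sigma^4n$.

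Hence $EU_h=O(n^{3/4})$ uniformly in $h\neq0$, while $EU_0=n\sigma^2$. It follows that $E\sup_\xi|\langle ez_\xi\rangle|^2=O(n^{-1/4})$. The same bound holds for every shift of $e$, so Minkowski's inequality gives $EM_n^2=O(n^{-1/4})$.

For $l^5\le n<(l+1)^5$,

$$M_n\le M_{l^5}+l^{-5}\sum_{l^5<t\le(l+1)^5}|X(t)| .$$

The two terms have second moments $O(l^{-5/4})$ and $O(l^{-2})$. These are summable in $l$, so both terms tend to zero almost surely. ∎

**Lemma 2.** *For each $\delta>0$ there is an even positive integer $r=r(\delta)$ with the following property. If $\xi_n\to\xi$ and $|m_n(\xi_n)|\ge\delta$ along a subsequence, then $r\xi\in2\pi\mathbb Z^2$.*

*Proof.* Write $\xi_n=(\alpha_n,\beta_n)$, $\xi=(\alpha,\beta)$, $z=z_{\xi_n}$, and

$$\rho_n(h)=\langle z(t+h)\overline{z(t)}\rangle=z(h)\langle e^{2i\beta_nht}\rangle .$$

A fixed shift changes the average of a bounded sequence by $O(1/n)$. So for fixed positive integers $d$ and $J$, the Cauchy–Schwarz inequality gives

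$$\delta^2\le\Big\langle\Big|\frac1J\sum_{j=1}^Jz(t+dj)\Big|^2\Big\rangle+o(1)=\frac1{J^2}\sum_{j,k=1}^J\rho_n\big(d(j-k)\big)+o(1).\tag{6}$$

First take $d=1$ and $J=H=\lfloor\delta^{-2}\rfloor+1$. The diagonal terms contribute $1/H<\delta^2$. Hence, for some $0<h<H$, $\rho_n(h)$ stays away from zero along a further subsequence. By (3), $n\|2h\beta_n\|$ is bounded along it.

Put $r=2\cdot H!$. After passing to a subsequence again, $r\beta_n\equiv\lambda_n/n \pmod{2\pi}$ with $\lambda_n\to\lambda\in\mathbb R$. In particular $r\beta\in2\pi\mathbb Z$, and for every integer $j$,

$$\rho_n(rj)\to\int_0^1e^{ij(r\alpha+2\lambda x)}dx .$$

Now (6) with $d=r$ gives, for every $J$,

$$\delta^2\le\int_0^1\Big|\frac1J\sum_{j=1}^Je^{ij(r\alpha+2\lambda x)}\Big|^2dx .$$

As $J\to\infty$, the integral tends to the measure of $\{x\in[0,1]:r\alpha+2\lambda x\in2\pi\mathbb Z\}$. This measure is positive only if $\lambda=0$ and $r\alpha\in2\pi\mathbb Z$. ∎

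**Lemma 3.** *There are absolute constants $\eta_0\in(0,1)$ and $C$ such that, if $n\ge3$ and $\eta=1-|m_n(\alpha,\beta)|\le\eta_0$, then*

$$n\|2\alpha\|+n^2\|2\beta\|\le C\sqrt\eta .$$

*Proof.* Induction on $j$ shows that

$$\|jx\|\le\pi/2\ \text{ for }1\le j\le N\quad\Longrightarrow\quad\|Nx\|=N\|x\|.\tag{7}$$

Let $P(t)=\alpha t+\beta t^2-\arg m_n(\alpha,\beta)$. Then $\langle1-\cos P\rangle=\eta$. Since $1-\cos x\ge2\|x\|^2/\pi^2$, the Cauchy–Schwarz inequality gives $\langle\|P\|\rangle=O(\sqrt\eta)$.

Let $N=\lfloor n/3\rfloor$ and $1\le h,k\le N$. Apply $\|\cdot\|$ to the identity

$$2\beta hk=P(t+h+k)-P(t+h)-P(t+k)+P(t)$$

and average over $1\le t\le N$. This gives $\|2\beta hk\|=O(\sqrt\eta)$. If $\eta_0$ is small, we may use (7) in $h$ and then in $k$, and obtain $N^2\|2\beta\|=O(\sqrt\eta)$.

Treating the identity

$$2\alpha h=2P(t+h)-2P(t)-2\beta(2th+h^2)$$

in the same way now gives $\|2\alpha h\|=O(\sqrt\eta)$. By (7), $N\|2\alpha\|=O(\sqrt\eta)$. ∎

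*Proof of Theorems 1 and 2.* Take $\delta=\eta_0/3$, $r=r(\delta)$ and $F=\{\xi\in(0,\pi)^2:r\xi\in\pi\mathbb Z^2\}$. Let $\xi^0\notin F$, and work on the event that $M_n\to0$. Then, uniformly in $\xi$,

$$Y(\xi)=c^0\,\overline{m_n(\xi-\xi^0)}+\overline{c^0\,m_n(\xi+\xi^0)}+o(1).\tag{8}$$

In particular $Y(\xi^0)\to c^\dagger=c^0+\overline{c^0G}$. Lemma 2 gives $|G|\le\delta$, so $|c^\dagger|\ge(1-\delta)|c^0|>0$.

We prove the conclusions for every sequence $\xi_n=(\alpha_n,\beta_n)$ in $[0,\pi]^2$ such that

$$|Y(\xi_n)|\ge|Y(\xi^0)|-o(1).\tag{9}$$

The ALSE is one such sequence. By (8) and (9),

$$|m_n(\xi_n-\xi^0)|+|m_n(\xi_n+\xi^0)|\ge1-\delta-o(1).$$

Suppose both terms were at least $\delta$ for infinitely many $n$. By Lemma 2, some limit point $\xi$ would satisfy $r(\xi\pm\xi^0)\in2\pi\mathbb Z^2$ for both signs, and subtraction would give $\xi^0\in F$. So for large $n$ one of the terms is at least $1-3\delta=1-\eta_0$. Passing to the mirror point exchanges the two terms, so we may assume that it is the first.

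The differences $\xi_n-\xi^0$ lie in a compact subset of $(-\pi,\pi)^2$. Lemma 3 therefore shows that $n(\alpha_n-\alpha^0)$ and $n^2(\beta_n-\beta^0)$ are bounded. Our choice of $\xi_n$ agrees with the mirror convention for large $n$, because the only point equal to its mirror, $(\pi/2,\pi/2)$, lies in $F$.

We can now write $z_{\xi_n-\xi^0}(t)=g_n(t/n)$ with $g_n$ and $g_n'$ uniformly bounded. Inequality (5) with $w=z_0^2-G$ gives $m_n(\xi_n+\xi^0)=G\,m_n(\xi_n-\xi^0)+o(1)$. Thus (8) becomes

$$Y(\xi_n)=c^\dagger\,\overline{m_n(\xi_n-\xi^0)}+o(1).$$

By (9), $|m_n(\xi_n-\xi^0)|\to1$, and Lemma 3 gives $n(\alpha_n-\alpha^0)\to0$ and $n^2(\beta_n-\beta^0)\to0$. Consequently $m_n(\xi_n-\xi^0)\to1$ and $Y(\xi_n)\to c^\dagger$. ∎

## Appendix B

The next three lemmas serve parts (a), (b) and (c) of Theorem 3, respectively.

**Lemma 4.** *Under the conditions of Theorem 3, almost surely $\hat c\to c^0$, $n(\hat\alpha-\alpha^0)\to0$ and $n^2(\hat\beta-\beta^0)\to0$.*

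*Proof.* The LSE maximises

$$R(\theta)=2\langle y^2\rangle-2\langle(y-\operatorname{Re}cz_\xi)^2\rangle=|Y(\xi)|^2-|Y(\xi)-c|^2-\operatorname{Re}\{c^2m_n(2\xi)\}.$$

So $R(\hat\theta)\ge R(\theta^0)\to|c^0|^2$. Since $R(\theta)\le2|c||Y(\xi)|$ and $\hat c$ is bounded, $\liminf|Y(\hat\xi)|>0$.

By (8) and Lemma 2, every limit point of $\hat\xi$ differs from $\xi^0$ or $-\xi^0$ by a rational point, and hence is not rational. Lemma 2 then gives $m_n(2\hat\xi)\to0$. Therefore

$$|Y(\hat\xi)|^2\ge|c^0|^2+|Y(\hat\xi)-\hat c|^2-o(1).$$

Thus $\hat\xi$ satisfies (9), which yields the two rates and $Y(\hat\xi)\to c^0$. The last display now gives $\hat c\to c^0$. ∎

In the next two lemmas, $S_k=\sum_{t=1}^kz_\xi(t)$ with $\xi=(\alpha,\beta)$.

**Lemma 5.** *If $\beta/\pi$ is irrational, then $\limsup|S_k|/\sqrt k\ge1/20$ for every $\alpha$.*

*Proof.* By Dirichlet's theorem, there are reduced fractions $j/q$ with $q$ arbitrarily large and $|\beta/\pi-j/q|\le q^{-2}$. Modulo $2\pi$, every real number then lies within $3\pi/q$ of one of the points $2\beta t$, $1\le t\le q$.

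Let $L=\lfloor q/20\rfloor$ and $T(x)=\sum_{h=1}^Lz_\xi(h)e^{ihx}$. Parseval's identity gives $\max|T|\ge\sqrt L$, and Bernstein's inequality for trigonometric polynomials gives $\max|T'|\le L\max|T|$. Since $3\pi L/q<1/2$, some $t\le q$ satisfies

$$|S_{t+L}-S_t|=|T(2\beta t)|\ge\tfrac12\sqrt L .$$

So $|S_k|\ge\sqrt L/4$ for some $k\le q+L$. These $k$ tend to infinity with $q$, because $k\ge|S_k|$. Finally $\frac14\sqrt{L/(q+L)}\to1/(4\sqrt{21})>1/20$. ∎

**Lemma 6.** *For almost every $\beta$, $\sup_\alpha\max_{k\le n}|S_k|=o(n^{3/4})$.*

*Proof.* By (3) and (4), for $k\le n$,

$$|S_k|^2\le V_n(\beta)=n+2\sum_{h=1}^n\min(n,\pi/\|2\beta h\|).$$

The integral of $V_n$ over its period $[0,\pi]$ is $O(n\log n)$. Hence $\sum_j2^{-3j/2}V_{2^j}(\beta)<\infty$ almost everywhere. Since $V_n$ increases with $n$, this gives $V_n=o(n^{3/2})$. ∎

*Proof of Theorem 3(a).* Introduce the local parameter

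$$u=\big(A-A^0,\ B-B^0,\ n(\alpha-\alpha^0),\ n^2(\beta-\beta^0)\big),\qquad\text{so that}\qquad\sqrt n\,u=(\theta-\theta^0)\mathbf D^{-1}.$$

Then $cz_\xi(t)=z_0(t)f_u(t/n)$, where $f_u(x)=(c^0+u_1-iu_2)e^{i(u_3x+u_4x^2)}$. Let $v_u=\nabla_uf_u$, so that $v_0=v$. Inside averages, these functions are evaluated at $x=t/n$. By Theorems 1 and 2 and Lemma 4, $u\to0$ almost surely for both estimators. In particular, both are interior points for large $n$.

The identity

$$\langle|2y-cz_\xi|^2\rangle=4\langle y^2\rangle-|Y(\xi)|^2+|Y(\xi)-c|^2$$

shows that the ALSE minimises $\langle|2y-z_0f_u|^2\rangle$. The LSE minimises $\langle(2y-z_0f_u-\overline{z_0f_u})^2\rangle$. Set the gradients equal to zero and substitute $2y=z_0f_0+\overline{z_0f_0}+2X$. Both normal equations take the form

$$\operatorname{Re}\langle\overline{(f_u-f_0)}\,v_u\rangle=2\operatorname{Re}\langle Xz_0\,v_u\rangle+\operatorname{Re}\langle z_0^2\,g\,v_u\rangle,\qquad g=\begin{cases}f_0&\text{for the ALSE,}\\ f_0-f_u&\text{for the LSE.}\end{cases}\tag{10}$$

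Put

$$\varepsilon_n=\frac1n\max_{k\le n}\Big(\Big|\sum_{t=1}^kX(t)z_0(t)\Big|+\Big|\sum_{t=1}^kz_0(t)^2\Big|\Big).\tag{11}$$

Then $\varepsilon_n\ge1/n$, and $\varepsilon_n\to0$ almost surely by Lemmas 1 and 2.

The left side of (10) is $u\Gamma+O(|u|^2+|u|/n)$. By (5), replacing $u$ by $0$ on the right side changes it by $O(\varepsilon_n|u|)$. Let $\mathbf W_n=\mathbf Z_n+\mathbf b_n$ for the ALSE and $\mathbf W_n=\mathbf Z_n$ for the LSE. Multiplying (10) by $\sqrt n\,\Sigma$ gives

$$\sqrt n\,u=\mathbf W_n+O\big((|u|+\varepsilon_n)\sqrt n\,|u|\big).$$

Since $|u|+\varepsilon_n\to0$, we get $\sqrt n|u|=O(|\mathbf W_n|)$. Together with (5), this yields

$$|\mathbf W_n|=O(\sqrt n\,\varepsilon_n),\qquad|u|=O(\varepsilon_n),\tag{12}$$

and hence

$$\sqrt n\,u=\mathbf W_n+O(\varepsilon_n|\mathbf W_n|).\tag{13}$$

These bounds hold almost surely for all large $n$, with constants that depend only on $\theta^0$. This proves the two expansions.

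It remains to find the limit of $\mathbf Z_n$. We can write $\mathbf Z_n\Gamma=\sum_sd_{n,s}e(s)$ with $\max_s|d_{n,s}|=O(n^{-1/2})$ and $\sum_s|d_{n,s}|=O(n^{1/2})$. The Lindeberg condition therefore holds, and only the covariance has to be computed.

For a fixed lag $h$, the coefficient of $\gamma(h)$ in the covariance matrix of $\mathbf Z_n\Gamma$ is

$$2\operatorname{Re}\big\{z_0(h)\langle e^{2i\beta^0ht}\,v^T\bar v\rangle\big\}+2\operatorname{Re}\big\{z_0(h)\langle z_{(2\alpha^0+2h\beta^0,\,2\beta^0)}\,v^Tv\rangle\big\}+o(1).$$

The point $(2\alpha^0+2h\beta^0,2\beta^0)$ is not rational, so the second average tends to zero by Lemma 2 and (5). The first average tends to $\int_0^1v^T\bar v\,dx$ if $h\beta^0\in\pi\mathbb Z$, and to zero otherwise. The coefficients are uniformly bounded and $\sum|\gamma(h)|<\infty$. Hence the covariance tends to $2\kappa\Gamma$, and $\mathbf Z_n\xrightarrow{d}N_4(0,2\kappa\Sigma)$. ∎

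*Proof of Theorem 3(b).* Suppose that $\beta^0=\pi j/q$. Then $\alpha^0/\pi$ is irrational, and $z_0(t+q)^2=e^{2iq\alpha^0}z_0(t)^2$ with $e^{2iq\alpha^0}\ne1$. The partial sums of $z_0^2$ are therefore bounded, and (5) gives $\mathbf b_n\to0$. By part (a), both normalised estimators converge to $N_4(0,2\kappa\Sigma)$.

Suppose instead that $\beta^0/\pi$ is irrational. The first two coordinates of $\mathbf b_n\Gamma$ are the real and imaginary parts of $c^0\sqrt n\,m_n(2\xi^0)$, so

$$|\mathbf b_n\Gamma|\ge|c^0|\sqrt n\,|m_n(2\xi^0)|.\tag{14}$$

By Lemma 5, there is a subsequence along which either $\mathbf b_n\to\mathbf b\ne0$ or $|\mathbf b_n|\to\infty$. In the first case, the normalised ALSE converges along it to $N_4(\mathbf b,2\kappa\Sigma)$. In the second, its norm tends to infinity in probability. In neither case does it converge to the limit law of the LSE. ∎

*Proof of Theorem 3(c).* We have $\mathbf b_n(\theta)=\sqrt n\operatorname{Re}\langle z_0^2\,\psi_u\rangle$, where $\psi_u(x)$ is smooth in $(u,x)$ near $u=0$ and does not depend on $n$. By (5) and (12), $\mathbf b_n(\tilde\theta)-\mathbf b_n=O(\sqrt n\,\varepsilon_n^2)$. With (12) and (13), this gives

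$$(\theta^*-\hat\theta)\mathbf D^{-1}=O(\sqrt n\,\varepsilon_n^2).$$

Doob's inequality, applied to each shift of $e$, gives

$$E\max_{k\le n}\Big|\sum_{t=1}^kX(t)z_0(t)\Big|\le2\sigma\sqrt n\sum_j|a(j)| .$$

Together with Lemma 6, this shows that $\varepsilon_n=o_p(n^{-1/4})$ for almost every $\beta^0$ and every $\alpha^0$. The result follows. ∎

## Appendix C

*Proof of Theorem 4.* By Lemma 1, almost surely and uniformly in $\xi$,

$$Y(\xi)=\sum_{k=1}^p\Big\{c_k^0\,\overline{m_n(\xi-\xi_k^0)}+\overline{c_k^0\,m_n(\xi+\xi_k^0)}\Big\}+o(1).\tag{15}$$

Lemma 2 and Assumption 2 give $Y(\xi_1^0)\to c_1^0$. They also show that, for any sequence $\xi_n$ in $[0,\pi]^2$, the second largest of the $2p$ numbers $|m_n(\xi_n\pm\xi_k^0)|$ tends to zero.

Let $\xi_n$ satisfy $|Y(\xi_n)|\ge|c_1^0|-o(1)$, as $\tilde\xi_1$ does. Then

$$|c_1^0|-o(1)\le\max_{k,\pm}|c_k^0|\,|m_n(\xi_n\pm\xi_k^0)| .$$

By Assumption 3, after passing to the mirror point where necessary, $|m_n(\xi_n-\xi_1^0)|\to1$. Lemma 3 gives the rates of Theorem 1, and then (15) gives $Y(\xi_n)\to c_1^0$. This settles the first step.

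These rates imply that the fitted chirp differs from the first component by $o(1)$, uniformly in $t\le n$. Hence the residual data satisfy (15) with the term $k=1$ removed, and the argument can be repeated. After $p$ steps, $\sup|Y|\to0$ for the residual data. Each later step therefore has $\tilde c_k\to0$, and leaves this property intact. ∎

## Appendix D

*Proof of Theorem 5.* The proof of Lemma 4 applies to $\hat\theta_1$, with (15) in place of (8). Indeed, every limit point of $\hat\xi_1$ differs from some $\pm\xi_k^0$ by a rational point, and so is not rational. It follows as before that

$$|Y(\hat\xi_1)|^2\ge|c_1^0|^2+|Y(\hat\xi_1)-\hat c_1|^2-o(1).$$

By Appendix C, the local parameter $u$ at $\theta_1^0$ tends to zero for both $\hat\theta_1$ and $\tilde\theta_1$.

Now absorb the components $2,\dots,p$ into $X$. The partial sums in (11) then contain the original noise term and quadratic exponential sums with leading coefficients $2\beta_1^0$ and $\beta_1^0\pm\beta_k^0$, $k\ge2$. For almost every $(\beta_1^0,\dots,\beta_p^0)$, Lemmas 1 and 6 and Doob's inequality give $\varepsilon_n\to0$ almost surely and $\varepsilon_n=o_p(n^{-1/4})$.

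The derivation of (12) and (13) used only $u\to0$ and $\varepsilon_n\to0$, so they remain valid. Subtracting the two cases of (13), we obtain

$$(\tilde\theta_1-\hat\theta_1)\mathbf D^{-1}=\mathbf b_n(\theta_1^0)+O(\sqrt n\,\varepsilon_n^2)=\mathbf b_n(\theta_1^0)+o_p(1).$$

Suppose that both normalised estimators had the same limit law. Then $\mathbf b_n(\theta_1^0)$ would be bounded, and by (14) and Lemma 5 it would have a limit point $\mathbf b\ne0$. The limit law would be invariant under translation by $\mathbf b$, which is impossible for a probability measure. ∎

## References

Ängeby, J., 2000. "Aliasing of polynomial-phase signal parameters." *IEEE Transactions on Signal Processing*, 48(5), pp. 1488–1491.

Fayad, B., 2005. "On the ergodicity of the Weyl sums cocycle." arXiv:math/0509625.

Fedotov, A. and Klopp, F., 2012. "An exact renormalization formula for Gaussian exponential sums and applications." *American Journal of Mathematics*, 134(3), pp. 711–748. arXiv:0909.3079.

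Green, B. and Tao, T., 2012. "The quantitative behaviour of polynomial orbits on nilmanifolds." *Annals of Mathematics*, 175(2), pp. 465–540.

Grover, R., Kundu, D. and Mitra, A., 2018. "On approximate least squares estimators of parameters of one-dimensional chirp signal." arXiv:1804.01269. The numbering of results and tables above refers to this version.

Hannan, E. J., 1973. "The estimation of frequency." *Journal of Applied Probability*, 10(3), pp. 510–519.

Hardy, G. H. and Littlewood, J. E., 1914. "Some problems of Diophantine approximation II: The trigonometrical series associated with the elliptic ϑ-functions." *Acta Mathematica*, 37, pp. 193–239.

Kundu, D. and Nandi, S., 2008. "Parameter estimation of chirp signals in presence of stationary noise." *Statistica Sinica*, 18, pp. 187–201.

Lahiri, A., Kundu, D. and Mitra, A., 2015. "Estimating the parameters of multiple chirp signals." *Journal of Multivariate Analysis*, 139, pp. 189–206.

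McKilliam, R. G. and Clarkson, I. V. L., 2009. "Identifiability and aliasing in polynomial-phase signals." *IEEE Transactions on Signal Processing*, 57(11), pp. 4554–4557.

Nandi, S. and Kundu, D., 2004. "Asymptotic properties of the least squares estimators of the parameters of the chirp signals." *Annals of the Institute of Statistical Mathematics*, 56(3), pp. 529–544.

Walker, A. M., 1971. "On the estimation of a harmonic component in a time series with stationary independent residuals." *Biometrika*, 58(1), pp. 21–36.

Weyl, H., 1916. "Über die Gleichverteilung von Zahlen mod. Eins." *Mathematische Annalen*, 77, pp. 313–352.
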